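# THE ASYMPTOTIC VALUES OF INTEGER PROGRAMS WITH SIGNED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic value of an integer program is the growth rate of the optima of its tensor powers. For nonnegative coefficients, Pemantle, Propp, and Ullman gave a condition under which it equals the value of the LP-relaxation. This paper determines which numbers occur when the constraint matrix may have negative entries. For real algebraic data they are exactly the nonnegative upper semicomputable reals, so a single program can have a noncomputable asymptotic value. Rational data give the same set if binary variables and zero costs are allowed. For integer data, even without binary variables or zero costs, no algorithm distinguishes the programs whose asymptotic value equals the LP value from those for which it is at least twice as large.

**Key words.** integer program, tensor power, integrality gap, undecidability

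**AMS subject classifications.** 90C10; secondary, 03D35, 94A17

**1. Definitions and main results.** A *signed program* is a triple $P=(A,b,c)$ standing for the problem

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax\ge b,\quad x\ge0\text{ and integral}.$$

Here $A$ is a real matrix with entries of either sign, $b\ge0$, $c>0$, and at least one solution exists. We write $v(P)$ for the optimum and $v^*(P)$ for the optimum over real $x\ge 0$.

Following Pemantle, Propp, and Ullman [17], put $P\otimes P'=(A\otimes A',b\otimes b',c\otimes c')$. If $x$ and $x'$ are feasible, so is $x\otimes x'$. This uses $b,b'\ge0$ but no sign condition on the matrices. Hence $v$ is submultiplicative, and the *asymptotic value*

$$\tilde v(P)=\lim_{n}v(P^{\otimes n})^{1/n}=\inf_n v(P^{\otimes n})^{1/n}$$

exists.

For $A\ge0$ and $b>0$, the main theorem of [17] is a sufficient condition for $\tilde v(P)=v^*(P)$, and its authors ask whether the condition is sharp. Two general questions lie behind this one. What can the asymptotic value be, and how can one tell whether the integrality gap disappears in high powers? We answer both for signed programs.

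A real number is *upper semicomputable* if it is the limit of a nonincreasing sequence of rationals printed by an algorithm. To be given such a number is to be given the algorithm. Lower semicomputable numbers are defined symmetrically. If the data of $P$ are algebraic, we can list the feasible vectors of all its powers, so $\tilde v(P)$ is upper semicomputable. Apart from nonnegativity there is no other restriction.

THEOREM 1. *The asymptotic values of signed programs with real algebraic data are exactly the nonnegative upper semicomputable reals. Moreover, given a rational $\rho>0$ and an upper semicomputable $\alpha\ge\rho$, one can compute a signed program, with $A$ algebraic and $b,c$ rational, such that*

$$v^*(P^{\otimes n})=\rho^n\ \text{ for all } n,\qquad \tilde v(P)=\alpha .$$

For example, if $H$ is the set of positive indices of halting machines, one program has asymptotic value $2-\sum_{j\in H}4^{-j}$. Or take $\rho=1$, and let $\alpha-1$ be the infimum of $2^{-s}$ over those $s$ for which a given machine halts on all inputs below $s$. This shows that the property $\tilde v=v^*$ is $\Pi^0_2$-hard for algebraic data.

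The matrices in Theorem 1 have irrational entries. Undecidability does not require them.

THEOREM 2. *From a Turing machine one can compute a signed program with integer data, $b>0$, and $v^*(P^{\otimes n})=v^*(P)^n>0$ for all $n$, such that $\tilde v(P)=v^*(P)$ if the machine halts and $\tilde v(P)\ge2v^*(P)$ if it does not.*

So no decidable condition characterizes $\tilde v=v^*$ once negative entries are allowed. Passing to powers of $P$ shows that no algorithm approximates $\tilde v$ within a constant factor.

For the last result, allow zero costs, and allow some variables to be declared *binary*, that is, at most 1. A variable of a tensor power is binary when all its factors are. Products of feasible vectors remain feasible.

THEOREM 3. *If binary variables and zero costs are allowed, the asymptotic values of programs with rational data are exactly the nonnegative upper semicomputable reals.*

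We do not know whether rational data suffice in Theorem 1 itself. Our constructions use negative entries, and they do not address the computability of the Shannon capacity of a graph.

Section 2 reviews earlier work and states a realization theorem for an auxiliary problem. Sections 3 and 4 deduce Theorems 1–3 from it, and §§5 and 6 prove it.

**2. Background and preliminary results.** McEliece and Posner [16] proved $\tilde v=v^*$ for hypergraph covering, Lovász [15] gave a greedy proof, and [17] extended both arguments to weighted programs.

The model for Theorem 1 is the theorem of Hochman and Meyerovitch [10] that the entropies of multidimensional shifts of finite type are the nonnegative upper semicomputable reals. In information theory, Li [14] proved that network coding is undecidable. Wydaeghe [21] used $\mathrm{MIP}^*=\mathrm{RE}$ [11] to show that the capacities of Gaussian networks are the nonnegative lower semicomputable reals, and he surveys similar results for other channels. Our auxiliary problem is of this multiuser kind. It is a zero-error relative of the image size problem of Körner and Marton [12].

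DEFINITION 4. A *selection system* consists of a surjection $g:X\to G$ of finite sets, maps $f_1,\dots,f_k$ defined on $X$, and positive rationals $c_1,\dots,c_k$. Maps act on $X^n$ coordinatewise. A *transversal* is a set $S\subseteq X^n$ that $g$ maps bijectively onto $G^n$. Put

$$\kappa_n=\min_{S}\ \max_{1\le i\le k}\ c_i^n|f_i(S)|,\qquad \kappa=\lim_n\kappa_n^{1/n}=\inf_n\kappa_n^{1/n},$$

where the minimum is over transversals.

PROPOSITION 5. *Given a rational $\rho>0$ and an upper semicomputable $\alpha\ge\rho$, one can compute a selection system with $\kappa=\alpha$.*

The proof rests on the undecidability theorem of Bowen, Chapman, and Vidick [5] and the polynomial Freiman–Ruzsa theorem [8]. As in [10] and [21], it tests longer and longer prefixes of a number on sparser and sparser parts of a structure.

There is an obstacle to expressing $\kappa_n$ by a tensor power. A selection system applies the same $f_i$ in every coordinate. A tensor power also contains all the mixed constraints, with $f_1$ in some coordinates and $f_2$ in others, and a good transversal may have very large mixed images. The main idea of §3 is to attach the maps $f_i$ to different real embeddings of one number field. Integrality then activates every unmixed constraint, while the mixed ones can be satisfied at no extra cost.

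We regard the left side of a constraint as a linear functional.

LEMMA 6. *Let $F_t,L_t$ be linear functionals, and suppose that $\big(\bigotimes_t(F_t\pm L_t)\big)(z)\ge0$ for every choice of signs. Then $\big(\bigotimes_tF_t\big)(z)\ge\big|\big(\bigotimes_tL_t\big)(z)\big|$.*

*Proof.* The mean of these nonnegative numbers is $(\bigotimes F_t)(z)$. If each is first multiplied by the product of its signs, the mean is $(\bigotimes L_t)(z)$. □

**3. Proof of Theorem 1.** The value 0 is obtained with $b=0$, so it remains to prove the second assertion. Fix a selection system with $\kappa=\alpha$. For an integer $N\ge4k+4$, let

$$\phi(s)=(s-N)(s-4)(s-8)\cdots(s-4k)-1 .$$

This polynomial is irreducible, by a classical argument of Schur. In a proper factorization into monic integer polynomials, the two factors would have opposite values at $k+1$ points. Their sum would then vanish identically, which is impossible. Sign changes show that $\phi$ has a root $\theta_0$ within 2 of $N$, and a root $\theta_i$ within 2 of $4i$ for $1\le i\le k$.

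Let $e_i=(1,\theta_i,\dots,\theta_i^k)$, and let $\ell_0,\dots,\ell_k$ be the dual basis. The coefficients of $\ell_i$ are those of $\phi(s)/((s-\theta_i)\phi'(\theta_i))$. Thus the embedding $\theta_0\mapsto\theta_i$ carries $e_0$ to $e_i$ and $\ell_0$ to $\ell_i$. Two facts follow.

(G1) The entries of $\sum_{i=0}^ke_i^{\otimes n}$ are positive integers, being traces of powers of $\theta_0$.

(G2) For a rational tensor $z$, the numbers $\ell_i^{\otimes n}(z)$ are conjugate. If one is nonzero, all are.

Write $|e_i|$ for the sum of the entries of $e_i$. Take $N$ so large that $3|X|\rho|e_i|\le c_i|G||e_0|$ for $1\le i\le k$. Choose a rational $c_0$ for which $\lambda=\rho/(c_0|G||e_0|)$ lies in $[1,2]$.

The program $P$ has a block $x_a$ of $k+1$ variables for each $a\in X$, each variable costing $c_0$. It also has a variable $y_{i,u}$ of cost $c_i$ for each $1\le i\le k$ and $u\in f_i(X)$. Let $\mathbf c$ be the cost functional, and let $\ell_{i,a}$ denote $\ell_i$ applied to the block $x_a$. The constraints are

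$$\sum_{g(a)=\gamma}\ell_{0,a}\ge1\qquad(\gamma\in G),\tag{1}$$

$$2y_{i,f_i(a)}\pm\ell_{i,a}\ge0\qquad(1\le i\le k,\ a\in X),\tag{2}$$

$$\mathbf c\ge\rho.\tag{3}$$

Let $p_{i,a}$ be the vector with $\lambda e_i$ in block $x_a$ and zeros elsewhere. Let $q_{i,u}$ be the unit vector of $y_{i,u}$. Our choices give

$$\mathbf c(p_{0,a})=\rho/|G|,\qquad 3|X|\,\mathbf c(p_{i,a})\le\mathbf c(q_{i,u})\quad(i\ge1).\tag{4}$$

Since $1\le\lambda\le2$, each constraint $R\ge b$ in (1)–(3) satisfies

$$R(p_{0,a})\ge0,\qquad\sum_{\gamma\in G}\ \min_{g(a)=\gamma}R(p_{0,a})\ge b,\tag{5}$$

$$\sum_{f_i(a)=u}|R(p_{i,a})|\le R(q_{i,u})\qquad(i\ge1).\tag{6}$$

LEMMA 7. *Let $P'$ have the variables and costs above. Suppose its constraints include (3), have nonnegative right sides, and all satisfy (5) and (6). Then*

$$v^*(P'^{\otimes n})=\rho^n,\qquad v(P'^{\otimes n})\le2\rho^n+4k\kappa_n .$$

*Proof.* Summing $p_{0,a}$ over one $a$ from each fiber of $g$ gives a real solution of cost $\rho$. Its powers, together with the powers of (3), prove the first claim.

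Let $S$ attain $\kappa_n$, and put $\nu=\lceil\lambda^n\rceil/\lambda^n\in[1,2]$. By (G1),

$$z=\nu\sum_{i=0}^k\sum_{a\in S}\bigotimes_tp_{i,a_t}+2\sum_{i=1}^k\sum_{u\in f_i(S)}\bigotimes_tq_{i,u_t}$$

is a nonnegative integer vector. Apply any product of constraints $R_t\ge b_t$ to it. Since $S$ is a transversal, (5) shows that the terms with $i=0$ contribute at least $\prod b_t$. For each $i\ge1$, (6) gives

$$\nu\Big|\sum_{a\in S}\prod_tR_t(p_{i,a_t})\Big|\le2\sum_{u\in f_i(S)}\prod_tR_t(q_{i,u_t}),$$

so the other terms have a nonnegative total. Hence $z$ is feasible. The same inequality with every $R_t=\mathbf c$ bounds its cost by $2\rho^n+4k\kappa_n$. □

*Proof of Theorem 1.* Let $z$ be an integer solution of $P^{\otimes n}$. By the products of the constraints (1), each $\gamma\in G^n$ has a preimage $a$ with $(\bigotimes_t\ell_{0,a_t})(z)\ne0$. Choose one for each $\gamma$ to form a transversal $S$.

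By (G2), $(\bigotimes_t\ell_{i,a_t})(z)\ne0$ for every $a\in S$ and every $i$. By (2) and Lemma 6, the entry of $z$ indexed by $(y_{i,u_1},\dots,y_{i,u_n})$ is positive for every $u\in f_i(S)$, and so it is at least 1. Thus $z$ costs at least $\kappa_n$. With Lemma 7,

$$\kappa_n\le v(P^{\otimes n})\le2\rho^n+4k\kappa_n .$$

Since $\kappa=\alpha\ge\rho$, we obtain $\tilde v(P)=\alpha$. □

**4. Proofs of Theorems 2 and 3.** The first proof replaces the irrational constraints by nearby rational ones. The second replaces conjugation by congruences.

*Proof of Theorem 2.* Let $\rho=1$, and let $\alpha$ be 1 if the machine halts and 3 otherwise. Build $P$ as in §3. We shall choose small positive rationals $\delta$ and $\eta$, in that order.

For each functional $R$ in (1) or (2), take a box of coefficient vectors that has rational vertices, contains $R+2\eta\mathbf c$, and lies entrywise between $R+\eta\mathbf c$ and $R+3\eta\mathbf c$. Replace $R$ by all the vertices of its box. Use right side 1 in case (1) and $\eta$ in case (2), and keep (3). The resulting program $P'$ has rational data and positive right sides.

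The vectors $p_{i,a}$ and $q_{i,u}$ are nonnegative, so (4) shows that (5) and (6) still hold. Lemma 7 gives $v^*(P'^{\otimes n})=1$ and $1\le\tilde v(P')\le\alpha$. It remains to show that $\tilde v(P')\ge2\alpha/3$.

Let $z$ be optimal for $P'^{\otimes n}$. By convexity in each factor, $z$ also satisfies all product constraints formed from the functionals $R+2\eta\mathbf c$ and $\mathbf c$. Lemma 7 bounds the cost of $z$ independently of $\eta$. So there is a computable $L$, independent of $\delta,\eta,n$, such that every product of $n$ functionals from the list $R,\ \mathbf c,\ \ell_{i,a},\ 2y_{i,u}$ has absolute value at most $L^n$ on $z$. When we expand a product whose factors contain summands $2\eta\mathbf c$, the terms using more than $\delta n$ of those summands therefore total at most

$$(2L)^n(2\eta)^{\delta n}\tag{7}$$

in absolute value.

Fix $\gamma\in G^n$ and expand the corresponding product of perturbed constraints (1). If (7) is less than 1, there are $a\in g^{-1}(\gamma)$ and a set $T$ of at most $\delta n$ coordinates with $\zeta_0\ne0$, where

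$$\zeta_i=\Big(\bigotimes_{t\notin T}\ell_{i,a_t}\otimes\bigotimes_{t\in T}\mathbf c\Big)(z).$$

The $\zeta_i$ are conjugate and at most $L^n$ in absolute value. They become algebraic integers when multiplied by the $n$th power of a fixed integer. Taking the norm gives $|\zeta_i|\ge L_1^{-n}$, with $L_1\ge1$ computable and independent of $\delta,\eta,n$.

Lemma 6, applied in the coordinates outside $T$, now gives

$$\Big(\bigotimes_{t\notin T}(2y_{i,f_i(a_t)}+2\eta\mathbf c)\otimes\bigotimes_{t\in T}\mathbf c\Big)(z)\ge L_1^{-n}\qquad(i\ge1).$$

Choose $\eta$ so that (7) is less than $L_1^{-n}$, and expand again. We find a nonzero entry of $z$ whose index agrees with $(y_{i,f_i(a_t)})_t$ in all but at most $2\delta n$ coordinates.

The elements $a$ chosen above form a transversal $S$. For fixed $i$, each entry just found serves at most $\binom n{\lfloor2\delta n\rfloor}|X|^{2\delta n}$ members of $f_i(S)$. It costs at least $c_i^n(\min_{j\ge0}c_j/c_i)^{2\delta n}$. For small enough $\delta$, the cost of $z$ is therefore at least $(2/3)^n\kappa_n$, as required. Finally, clear denominators in the constraints and the objective. □

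*Proof of Theorem 3.* Upper semicomputability and the value 0 are handled as before. Take a selection system with $\kappa=\alpha>0$, and distinct primes $p_1,\dots,p_k$ with product $p$.

Use binary variables $x_a$, and nonnegative integer variables $s^+_{i,a}$, $s^-_{i,a}$, $y_{i,u}$. The variable $y_{i,u}$ costs $c_i$, and the others cost nothing. Put $\ell_{i,a}=x_a-p_i(s^+_{i,a}-s^-_{i,a})$ and impose

$$\sum_{g(a)=\gamma}x_a\ge1,\qquad kp\,y_{i,f_i(a)}\pm\ell_{i,a}\ge0.\tag{8}$$

In a solution $z$ of the $n$th power, the binary entries equal to 1 include a transversal $S$. For $a\in S$ we have $(\bigotimes\ell_{i,a_t})(z)\equiv1\pmod{p_i}$. So Lemma 6 shows, as before, that $z$ costs at least $\kappa_n$.

Conversely, let $S$ attain $\kappa_n$. For $0\le i\le k$, let $r_{i,a}$ be the vector with $x_a=1$, with $s^+_{j,a}=1/p_j$ for $j\ne i$, and with zeros elsewhere. Then $\ell_{j,a}(r_{i,a})$ is 1 for $j=i$ and 0 otherwise. The Chinese remainder theorem gives integers $m_1,\dots,m_k$ with sum 1 such that $(p/p_i)^n$ divides $m_i$ and $|m_i|\le kp^n$. Consider

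$$\sum_{i=1}^k\Big(m_i\sum_{a\in S}\bigotimes_tr_{i,a_t}+\sum_{u\in f_i(S)}\bigotimes_tq_{i,u_t}\Big).$$

This vector is integral, its binary entries are 0 or 1, and it costs at most $k\kappa_n$. A negative entry can be made positive by exchanging one factor $s^+$ in its index for $s^-$, which changes the value of no constraint. The vector satisfies every product constraint whose factors are all of the first kind in (8), or all of the second kind.

For the remaining constraints, put $r=p\sum_ar_{0,a}$ and $q=\sum q_{i,u}$. The vector $r$ is positive on constraints of the first kind and zero on those of the second, and the reverse holds for $q$. Add a large integer multiple of every $n$-fold product of $r$'s and $q$'s in which both occur. This costs nothing, changes no binary entry, and makes all the constraints hold. Thus $\kappa_n\le v(P^{\otimes n})\le k\kappa_n$. □

**5. Proof of Proposition 5.** We start from an extremal problem for finite labeled graphs, closely related to the subgroup tests of [4].

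DEFINITION 8. Fix finitely many symbols, called *generators* and *marks*. A *structure* is a nonempty finite set $\Omega$ with a permutation for each generator and a subset for each mark. A *condition* $\varphi(t)$ is a Boolean circuit whose inputs are marks at points $wt$, for words $w$ in the generators and their inverses. A *rule* has the form "$\varphi(t)$ holds" or "if $\varphi(t)$, then $wt=w't$." A *specification* is a finite list of rules. A point is *bad* if some rule fails there, and $\operatorname{bad}(\Omega)$ is the number of bad points. A *model* is a structure with no bad points.

When three marks $\mu_1,\mu_2,\mu_3$ are distinguished, $\operatorname{gain}(\Omega)$ denotes the sum of their sizes. The following is proved in §6.

PROPOSITION 9. *Given a lower semicomputable $\beta\in(0,1)$, one can compute a specification with three distinguished marks, and positive integers $C,D$, such that every structure satisfies*

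$$\operatorname{gain}(\Omega)\le\frac{2\beta}C|\Omega|+D\operatorname{bad}(\Omega),$$

*and there are models with $\operatorname{gain}(\Omega)/|\Omega|$ arbitrarily close to $2\beta/C$.*

We also need two known results. Part (i) below combines the Balog–Szemerédi–Gowers theorem (see [20]) with [8, Theorem 1.2]. Part (ii) is the linear bound on slice rank in terms of analytic rank [1], [6]; see [13, Theorem 1.2] for a version covering $\mathbb F_2$.

THEOREM 10. *The following hold with absolute constants.*

(i) *Let $K\ge2$. If $\Gamma\subseteq\mathbb F_2^N$ has at least $|\Gamma|^3/K$ quadruples with sum zero, then some affine subspace of size at most $|\Gamma|$ contains at least $K^{-O(1)}|\Gamma|$ points of $\Gamma$.*

(ii) *Let $r\ge1$. If a bilinear map $B:\mathbb F_2^n\times\mathbb F_2^n\to\mathbb F_2^n$ vanishes on at least a fraction $2^{-r}$ of all pairs, then $B(U,U)\subseteq W$ for subspaces with $\operatorname{codim}U+\dim W=O(r)$.*

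Write $x\circ y$ for the coordinatewise product. The next lemma is a version, for the rank metric, of the product test for the long code [2].

LEMMA 11. *Let $M$ be a square matrix over $\mathbb F_2$, let $N\in\{M,I\}$, and let $r\ge1$. Suppose $M(x\circ y)=Mx\circ Ny$ for at least a fraction $2^{-r}$ of all pairs. Then $M$ differs by rank $O(r)$ from a matrix with at most one 1 in each row. If $N=I$, that matrix may be taken diagonal.*

*Proof.* Apply Theorem 10(ii) to the difference of the two sides. Choose a set $T$ of coordinates onto which $W$ projects bijectively, and shrink $U$ so that $Mx$ vanishes on $T$ for $x\in U$. Compose $M$ with the projection along $W$ onto the vectors vanishing on $T$. This gives a matrix $L$ with

$$L(x\circ y)=Mx\circ Ny\qquad(x,y\in U).$$

Choose a set $J$ of coordinates onto which $U$ projects bijectively. The vectors of $U$ supported on $J$ form a subspace $U'$ of codimension $O(r)$.

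Suppose the $t$th rows $M_t$ and $N_t$ are both nonzero on $U'$. Then $L_{tj}=1$ for some $j\in J$ such that $x_j$ is not identically zero on $U'$. Let $u\in U$ agree on $J$ with the $j$th unit vector. For $x\in U'$,

$$x_j=L_t(x\circ u)=M_t(x)N_t(u)=M_t(u)N_t(x).$$

Hence $M_t(x)=N_t(x)=x_j$ on $U'$. If $N=M$, every row of $M$ thus agrees on $U'$ with zero or with a coordinate. If $N=I$, row $t$ agrees with zero or with $x_t$, except for the $O(r)$ values of $t$ for which $x_t$ vanishes on $U'$. □

Choose an integer $m_0$ with $2^{-m_0}<\alpha<2^{m_0}$. Apply Proposition 9 to $\beta=(m_0-\log_2\alpha)/(2m_0)$, and put $\omega=3-2\beta/C$. From here to the end of the section, implied constants depend on the specification and are computable from it. Entropies are in bits.

*Matrix equations.* Take a letter $a$ for each generator, inverse generator, and mark. A structure on $n$ points gives matrices $M_a$ over $\mathbb F_2$: we put $(M_ax)_t=x_{at}$ for a generator or inverse, and use the diagonal indicator matrix for a mark. Put $N_a=I$ for marks and $N_a=M_a$ otherwise.

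For a word $w$, the map $x\mapsto(x_{wt})_t$ is a product $\Pi_w$ of these matrices, and $\Pi_wM_\mu\Pi_{w^{-1}}$ is the diagonal matrix recording the mark $\mu$ at $wt$. So each condition is recorded by a diagonal matrix $\Delta$ that is a polynomial in the $M_a$. A rule says that $I+\Delta$ or $\Delta(\Pi_w+\Pi_{w'})$ vanishes. If the rule fails at $e$ points, this matrix has rank at least $e/2$; in the second case its nonzero rows are the edges of a loopless multigraph of maximum degree 2. Let $\mathcal P$ consist of these noncommutative polynomials and the polynomials $I+M_aM_{a^{-1}}$ for generators $a$.

Now let the $M_a$ be arbitrary $n\times n$ matrices. Suppose that each member of $\mathcal P$ takes a value of rank at most $r$, and that each pair $M_a,N_a$ satisfies the hypothesis of Lemma 11. Then

$$\sum_{j=1}^3\operatorname{rank}(I+M_{\mu_j})\ge\omega n-O(r).\tag{9}$$

Indeed, the matrix of a generator has rank at least $n-r$, so its approximation from Lemma 11 differs from a permutation matrix in $O(r)$ rows. All the $M_a$ are therefore within rank $O(r)$ of the matrices of a structure. That structure has $O(r)$ bad points, and Proposition 9 gives (9).

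*The tests.* Write each $p\in\mathcal P$ as $\sum_wp_wM_w$, where $w$ now runs over strings of at most $d$ letters, $d\ge1$, and $M_w$ is the corresponding product. Let $X_0$ be the set of tuples of bits

$$x_w\ \ (|w|\le d),\qquad y,\quad y_a,\qquad\xi,\quad\eta_a$$

satisfying $\sum_wp_wx_w=0$ for all $p\in\mathcal P$. Write $x$ for $x_\emptyset$, and call $(x,y,\xi)$ the *source*. Let $y'_a=y$ for marks and $y'_a=y_a$ otherwise. The *queries* are the following pairs $(u,v)$:

$$\big(x_w,(x_{aw})_a\big)\ \ (|w|<d),\qquad\big(y,(y_a)_a\big),\qquad\big(xy,(x_ay'_a)_a\big).$$

The *tests* are the following maps on $X_0$, each with a nominal *rate*:

- $\mathbf A=((x_w)_w,y,(y_a)_a)$, of rate 2;
- $\mathbf B=(\xi,\eta)$ and $\mathbf Q=(y,(y_a)_a)$, of rate 1;
- $(u+\xi,v+\eta)$ for each query $(u,v)$, of rate 1.

The *objective* is $\mathbf O=(x+x_{\mu_1},\,y+y_{\mu_2},\,\xi+\eta_{\mu_3})$.

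A model on $n$ points gives one element of $X_0^n$ for each source, by $x_w=M_wx$, $y_a=M_ay$, and $\eta_a=M_a\xi$. Every query then satisfies $v=(M_au)_a$. So on these elements a test of rate $s$ takes $2^{sn}$ values, and $\mathbf O$ takes $2^{3n-\operatorname{gain}}$ values. In particular, every source occurs in $X_0$.

LEMMA 12. *There is a computable positive integer $K$ with the following property. Suppose a random element of $X_0^n$ has a uniform source, and each test of rate $s$ has entropy at most $sn+e$, where $e\ge0$. Then $H(\mathbf O)\ge\omega n-Ke$.*

*Proof.* Take $l$ independent copies and put $m=nl$. Retain the outcomes on which $\mathbf O$ and all tests take typical values, and keep one for each source that occurs. For large $l$ we get a set $S\subseteq X_0^m$ with distinct sources and $|S|\ge2^{3m-1}$. On $S$ a test of rate $s$ takes at most $2^{sm+r}$ values, where $1\le r=le+o(l)$, and $\mathbf O$ takes at most $2^{lH(\mathbf O)+o(l)}$ values. It suffices to prove $|\mathbf O(S)|\ge2^{\omega m-O(r)}$.

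We first extract a linear map, as in [19]. Let $\Gamma$ be the set of values that $\mathbf B$ takes at least $2^{2m-r-2}$ times on $S$. At least $2^{3m-2}$ elements of $S$ have $\mathbf B\in\Gamma$. They give at least $2^{2m-2}$ distinct pairs $(\mathbf Q,\mathbf B)$, while each of $\mathbf Q$, $\mathbf B$, and $\mathbf Q+\mathbf B$ takes at most $2^{m+r}$ values. Two applications of the Cauchy–Schwarz inequality show that $\Gamma$ has at least $2^{3m-O(r)}$ quadruples with sum zero.

By Theorem 10(i), an affine subspace of size at most $2^{m+r}$ contains $2^{m-O(r)}$ points of $\Gamma$. Each $\xi$ occurs in at most $2^{r+2}$ points of $\Gamma$. So the fibers of this subspace over $\xi$ have size $2^{O(r)}$, and it is covered by $2^{O(r)}$ graphs of affine maps. Hence there are a linear map $M=(M_a)_a$ and a subset $S'\subseteq S$ of size $2^{3m-O(r)}$ on which $\eta+M\xi$ is constant.

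Use the uniform distribution on $S'$. Since $(\mathbf A,\xi)$ determines the element, $H(\xi\mid\mathbf A)\ge m-O(r)$. For each query, the test $(u+\xi,v+\eta)$ determines $v+Mu$, and $u,v$ are functions of $\mathbf A$. Therefore

$$m+r\ge H(u+\xi,\ v+Mu)\ge H(v+Mu)+H(\xi\mid\mathbf A).$$

The errors $v+Mu$ thus have joint entropy $O(r)$. Their most likely value defines a subset $S''$ of size $2^{3m-O(r)}$ on which all of them are constant.

On $S''$, the differences $x_w+M_wx$ and $y_a+M_ay$ are constant. For $p\in\mathcal P$, the vector $p(M)x$ is then the same for $2^{m-O(r)}$ values of $x$, so $p(M)$ has rank $O(r)$. By the last query, $M_a(x\circ y)+M_ax\circ N_ay$ agrees with a fixed affine function of $(x,y)$ on $2^{2m-O(r)}$ pairs. A linear system has no more solutions than its homogeneous version. Applying this first in $y$ and then in $x$ replaces the affine function by zero.

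Thus (9) applies with $m$ in place of $n$. On $S''$, the objective is an affine function of the source of rank at least $\omega m-O(r)$. It therefore takes at least $2^{\omega m-O(r)}$ values. □

*Proof of Proposition 5.* Consider a random element $Z$ of $X_0^n$ with uniform source. For a test $F$ of rate $s$, let $e_F=H(F)-sn$. Then $e_{\mathbf A},e_{\mathbf B},e_{\mathbf Q}\ge0$. For a query test, $e_F\ge H(\xi\mid\mathbf A)-n\ge-e_{\mathbf A}$. Hence

$$\Sigma=e_{\mathbf A}+e_{\mathbf B}+e_{\mathbf Q}+\sum_{\text{query tests }F}(e_F+e_{\mathbf A})$$

is at least every $e_F$. Lemma 12, and the fact that $(\mathbf A,\mathbf B)$ determines $Z$, give

$$H(\mathbf O)+K\Sigma\ge\omega n,\qquad H(Z\mid x,y,\xi)\le\Sigma.\tag{10}$$

Give $\mathbf O$ rate 0. Form a list $F_1,\dots,F_k$, with rates $s_i$, that contains $\mathbf O$ once and repeats the tests so that $\sum_ie_{F_i}=H(\mathbf O)+(K+1)\Sigma$.

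To turn this sum into a maximum, we add $3k$ source bits that may be shared out freely among the tests. Let $X=X_0\times(\mathbb F_2^{3k})^k$, with elements $(Z,b_1,\dots,b_k)$, and define

$$g=(x,y,\xi,\gamma),\quad\gamma=b_1+\dots+b_k,\qquad f_i=(F_i,b_i),\qquad c_i=2^{-s_i}.$$

For the uniform distribution on a transversal $S$, (10) gives $H(\gamma\mid Z)\ge3kn-\Sigma$, and then

$$\sum_i\log_2\big(c_i^n|f_i(S)|\big)\ge\sum_i\big(e_{F_i}+H(b_i\mid Z)\big)\ge H(\mathbf O)+(K+1)\Sigma+H(\gamma\mid Z)\ge(\omega+3k)n.$$

Thus $\kappa\ge2^{3+\omega/k}$.

Conversely, take a model on $n$ points and put $h=3n-\operatorname{gain}$. By taking disjoint copies we may assume that $k$ divides $h$. Use the elements of $X_0^n$ given by the model. Partition the $3kn$ bits of $\gamma$ among the $b_i$, giving $3n+h/k$ bits to each test and $h$ fewer to $\mathbf O$. Then every $c_i^n|f_i(S)|$ equals $2^{3n+h/k}$. Since $h/n$ can approach $\omega$, we have $\kappa=2^{3+\omega/k}$.

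Finally, replace the system by its $(kCm_0)$th Cartesian power. Its value is $2^{-2m_0\beta}=2^{-m_0}\alpha$ times a known integer power of 2. Rescaling the weights makes the value $\alpha$. □

**6. Proof of Proposition 9.** Two counting facts are used throughout. Words act as permutations, so for any $m$ words at most $m\operatorname{bad}(\Omega)$ points are sent to a bad point by one of them. For the same reason, changing a structure at $e$ points changes the number of bad points by at most $e$ times a polynomial in the size of the specification.

Let $\operatorname{tr}$ be the normalized trace, and put $\|U\|^2=\operatorname{tr}U^*U$. An *involution* is a unitary matrix with square $I$. Commuting involutions $U_1,\dots,U_m$ have joint spectral projections $P_a$, $a\in\mathbb F_2^m$, on which $U_i$ acts as $(-1)^{a_i}$.

A *tailored game* draws a uniform seed from $\{0,1\}^q$, which determines two questions $x,x'$. Each answer has $\Lambda$ bits, and certain fixed positions are called *readable*. The seed and the readable bits of both answers determine a list of affine equations over $\mathbb F_2$. The answers win if their $2\Lambda$ bits satisfy these equations. A *strategy* assigns $\Lambda$ commuting involutions to each question, all on one finite-dimensional space. It gives the answers $(a,a')$ with probability $\operatorname{tr}(P^x_aP^{x'}_{a'})$.

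The following is [5, Theorem 2.31], with games encoded as in §2.5 of that paper and answers padded by unused bits.

THEOREM 13. *From a Turing machine one can compute in polynomial time a tailored game, given by circuits for its questions and equations, with the following properties. If the machine does not halt, every strategy wins with probability at most $1/2$. If it halts, some strategy always wins and consists of signed permutation matrices, with the readable ones diagonal, and with the matrices of any two questions asked together commuting.*

The next lemma is standard; compare [9].

LEMMA 14. (i) *Let $U_1,\dots,U_m$ be unitaries with $\|U_i^2-I\|\le\delta$ and $\|U_iU_j-U_jU_i\|\le\delta$. Then there are commuting involutions $\tilde U_i$ with $\|U_i-\tilde U_i\|=O(m^2\delta)$.*

(ii) *Let $(U_i)$ and $(U'_i)$ each be a family of commuting involutions, and let $\chi$ be any function on $\mathbb F_2^m$. Let $E_s$ and $E'_s$ be the respective sums of the spectral projections with $\chi(a)=s$. Then $\sum_s\|E_s-E'_s\|^2\le\frac12\sum_i\|U_i-U'_i\|^2$.*

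*Proof.* (i) Put $U^a=U_1^{a_1}\cdots U_m^{a_m}$ and $\varepsilon=m^2\delta$, so that $\|U^aU^{a'}-U^{a+a'}\|\le\varepsilon$. Let $R_s=\mathbb E_a(-1)^{s\cdot a}U^a$ and $B_s=R_s^*R_s$. Then

$$\hat B(a):=\sum_s(-1)^{s\cdot a}B_s=\mathbb E_{a'}(U^{a'})^*U^{a'+a}$$

is an average of unitaries within $\varepsilon$ of $U^a$. Hence $\sum B_s=I$ and $\sum\operatorname{tr}B_s^2=\mathbb E\|\hat B(a)\|^2\ge1-\varepsilon^2$. For positive semidefinite matrices with these two properties, [18, Theorem 1.2] gives projections $P_s$ with sum $I$ and $\sum\|B_s-P_s\|^2\le9\varepsilon^2$. By Parseval's identity, $\mathbb E\|\hat P(a)-U^a\|\le4\varepsilon$. Let $\tilde U_i$ be the value of $\hat P$ at the $i$th unit vector. Writing that vector as a sum of two uniformly distributed vectors gives $\|\tilde U_i-U_i\|\le9\varepsilon$.

(ii) Under the distribution $\operatorname{tr}(P_aP'_{a'})$, the event $a_i\ne a'_i$ has probability $\frac14\|U_i-U'_i\|^2$. The left side is twice the probability that $\chi(a)\ne\chi(a')$. □

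Tailored games are turned into tests on permutations in [4, §7]. We follow that idea, but we need polynomial size and a polynomial loss, although there are exponentially many questions.

LEMMA 15. *From a Turing machine one can compute in polynomial time a specification with the following properties. If the machine halts, there is a model. Otherwise the fraction of bad points in every structure is at least the reciprocal of a fixed polynomial in the size of the machine.*

*Proof.* Take the game of Theorem 13 and put $Q=2^{q+1}$. Call $r\in\mathbb Z_Q$ a *position*. For a seed $r<Q/2$, let $x(r)$ and $x(r+Q/2)$ be its two questions. The intended structure is $\mathbb Z_Q\times\{\pm\}\times F$, where $F$ indexes a basis for the perfect strategy. There are three groups of rules.

(a) Marks record a position and a sign. Generators $e_0,\dots,e_q$ add $2^0,\dots,2^q$ to the position, and $J$ changes the sign. They commute, $e_i^2=e_{i+1}$ for $i<q$, and $e_q^2=J^2=1$. All other generators preserve the position and commute with $J$. All other marks are invariant under $J$.

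(b) There are generators $U_1,\dots,U_\Lambda$. Put $U_{\Lambda+i}=e_qU_ie_q$ and $U_0=J$. All these commute and square to 1. Each readable $U_i$ with $i\le\Lambda$ acts at a point as $J$ or as 1, according to a mark. At a point $t$ whose position is a seed, the marks at $t$ and $e_qt$ thus determine the game's equations $c_{l0}+\sum_{i=1}^{2\Lambda}c_{li}a_i=0$. A generator $V_{li}$ agrees with $U_i$ at the seed points with $c_{li}=1$ and fixes all other points. We require $V_{l0}V_{l1}\cdots V_{l,2\Lambda}=1$ for each $l$.

(c) These rules make the $U_i$ depend only on the question. A *line* is a set $\mathbb Z_Q\times\{f\}$ with $f\in\{\pm\}\times F$. The *record* at $(r,f)$ consists of $x(r)$ and the images of $f$ under $U_1,\dots,U_\Lambda$ at position $r$. Further marks and generators hold $2q+1$ more layers of records. Each layer comes from the preceding one by optionally exchanging the records at pairs of positions that differ in one specified bit. The choice is recorded by a mark, which must agree on the pair. The specified bits are $0,1,\dots,q,\dots,1,0$, so any permutation of positions can be realized [3]. Write $R\preceq R'$ if the record $R$ has a smaller question than $R'$, or if $R=R'$. In the last layer we require $R(r)\preceq R(r+2^i)$ whenever $r+2^i<Q$. Equality of records is expressed by equalities of marks and equations of the form $U'e_i^{\pm1}t=e_i^{\pm1}Ut$ or $U't=Ut$, so these are rules.

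If the machine halts, let $U_i$ act at position $r$ as the $i$th signed permutation for $x(r)$, and route the records into sorted order. The $V_{li}$ are permutations because the $U_i$ commute with the readable matrices. Their products are 1 because the strategy always wins. This is a model.

Conversely, suppose a fraction $\varepsilon$ of the points are bad. Call a quantity *small* if it is at most $\varepsilon$ times a fixed polynomial in the size of the machine. We construct a strategy with small losing probability, which by Theorem 13 proves the lemma.

*Product form.* Let $\Gamma=\mathbb Z_Q\times\mathbb Z_2$, and let $\lambda(t)\in\Gamma$ be the position and sign of $t$. For $\gamma\in\Gamma$, let $[\gamma]$ be the word given by its binary expansion. For fixed $\gamma$ and $s\in\{e_0,\dots,e_q,J\}$, the identities $\lambda([\gamma]t)=\lambda(t)+\gamma$ and $[\gamma-s]st=[\gamma]t$ follow from polynomially many instances of (a). They therefore fail for a small fraction of $t$.

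Choose $\gamma_0\in\Gamma$ uniformly, put $F=\lambda^{-1}(\gamma_0)$, and consider the injection

$$t\mapsto\big(\lambda(t),\ [\gamma_0-\lambda(t)]t\big).$$

In expectation, outside a small fraction of points it takes values in $\Gamma\times F$ and commutes with the $e_i$ and $J$. Since $\mathbb E|\Gamma\times F|=|\Omega|$, the expected number of points of $\Gamma\times F$ that it misses is a small multiple of $|\Omega|$. Fix $\gamma_0$ for which both errors are small. Transport the structure, retain each other generator and mark on the $J$-pairs where it obeys (a), and extend it to obey (a) everywhere. We may thus assume that $\Omega=\Gamma\times F$ and that (a) holds exactly, with a small fraction of bad points. Each $U_i$ is now a family of signed permutation matrices $U_i(r)$.

*Consistency.* Consider a line with $b$ bad points. All but $O(qb)$ of its records reach the last layer unchanged. In that layer, call positions $r<r'$ *discordant* if $R(r)\not\preceq R(r')$. By transitivity and binary expansion, there are at most $(q+1)b$ discordant pairs at each distance.

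Discard a position if, for some $i\le q+1$, it is discordant with at least $2^i/4$ positions within distance $2^i$. This discards $O(q^2b)$ positions. If $r<r'$ remain, choose $i$ with $2^{i-1}<r'-r\le2^i$. Some position in $[r,r']$ is discordant with neither, so $R(r)\preceq R(r')$. (This is the sortedness argument of [7].) Thus, apart from $O(q^2b)$ positions on the line, equal questions have equal original records.

Write $U\approx V$ if the mean of $\|U-V\|^2$ over positions is small. If $r$ is uniform, and $r'$ is uniform subject to $x(r')=x(r)$, then $r'$ is also uniform. So the last paragraph gives $U_i(r)\approx U_i(r')$ for $1\le i\le\Lambda$.

*The strategy.* By (b) and Lemma 14(i), there are commuting involutions $\tilde U_i(r)\approx U_i(r)$ for $1\le i\le2\Lambda$. For each question $x$ choose a random position $r_x$ with that question, and put $W^x_i=\tilde U_i(r_x)$ for $i\le\Lambda$. For some choice,

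$$W_i^{x(r)}\approx\tilde U_i(r),\qquad W_i^{x(r+Q/2)}\approx\tilde U_{\Lambda+i}(r).\tag{11}$$

At a seed $r$, let $E_{li}$ be the diagonal projection onto the points with $c_{li}=1$. Let $\tilde E_{li}$ be the corresponding spectral projection of the readable $\tilde U$'s, and put $\tilde U_0=-I$. Lemma 14(ii) gives

$$V_{li}\approx I-E_{li}+U_iE_{li}\approx I-\tilde E_{li}+\tilde U_i\tilde E_{li}.$$

So the product over $i$ of the right sides is $\approx I$. That product is an involution which equals $-1$ exactly on the joint eigenspaces violating equation $l$. Hence the answers given by $\tilde U(r)$ lose with small probability.

The losing probability has the form $\sum\|P_aP'_{a'}\|^2$, summed over losing pairs. Replacing $(P_a)$ by another family $(\bar P_a)$ changes its square root by at most $(\sum\|P_a-\bar P_a\|^2)^{1/2}$, and similarly for $(P'_{a'})$. By (11) and Lemma 14(ii), the strategy $W$ also loses with small probability. □

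*Proof of Proposition 9.* For a string $z=z_1\cdots z_j$ of digits $0,1,2,3$, put $\langle z\rangle=\sum z_i4^{-i}$. Call $z$ *true* if $\langle z\rangle<\beta$. Apply Lemma 15 to a machine that halts exactly when $z$ is true. This gives a specification $\mathcal R_z$ in time polynomial in $j$. We build one specification that simulates all the $\mathcal R_z$. All polynomial bounds below are computable from the algorithm for $\beta$.

Every point has three *static* labels: a letter from $\{0,1,2,3,\#\}$, a data bit, and a bit saying whether it is an *origin*. There is also a mark *initial*. A *node* is an initial origin. There are generators $h$ and $\sigma$, both preserving the mark "initial." The *string at* $t$ is $z$ if $t,ht,\dots,h^jt$ carry the letters $z_1,\dots,z_j,\#$.

*A verifier.* Consider a one-tape Turing machine with a pebble, which starts at a node $t$. When its head is on the leftmost cell, the machine can move the pebble by $h^{\pm1}$ or $\sigma^{\pm1}$ and read the static labels there. It can also read a *signal*, which is allowed to be on only when the pebble is at $t$.

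The machine reads the string $z$ at $t$ and computes $\mathcal R_z$. It interprets the $i$th generator of $\mathcal R_z$ as $\sigma_i=h^{-i}\sigma h^i$, and the $i$th mark at a point $u$ as the data bit at $h^iu$. Retracing its steps after each excursion, it records the following:

- the origin bit and the first $j+1$ letters at each $\sigma_i^{\pm1}t$;
- all marks used by the rules of $\mathcal R_z$ at $t$;
- the signal at $w^{-1}w't$, for each conclusion $wt=w't$ of a rule.

Only then does it inspect the record. It accepts if each $\sigma_i^{\pm1}t$ is an origin with string $z$ and the record confirms every rule. The pebble's moves and their timing depend only on $z$. Let $T_j$ be a polynomial that exceeds by at least 2 the running time and the size of $\mathcal R_z$.

We encode the runs by tableau rules with two more generators $\tau,\pi$. Cell $i$ at time $s$ is stored at $h^i\tau^st$, and the pebble at time $s$ is $\tau^{-s}\pi\tau^st$. The rules are these.

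- The generator $\tau$ preserves the static labels and commutes with $h^{\pm1}$ and $\sigma^{\pm1}$.
- Initial points hold blanks. Among them, exactly the nodes hold the head, in its starting state, and $\pi$ fixes each node.
- If $\tau u$ is not initial, its contents follow from the transition rule. Origins serve as left ends of tapes, and a head may not step right onto an origin. At an origin $u$, the machine reads the static labels at $\pi u$ and a signal mark at $u$, and $\pi\tau u=\tau m\pi u$, where $m$ is the prescribed pebble move or 1.
- If the signal is on at $u$, then $\pi u=u$.
- The rejecting state never occurs. If $\tau u$ is initial, any head at $u$ is in the accepting state.

Call a point $t$ whose string has length $j$ *clean* if none of the points $h^i\tau^st$ and $\tau^{-i}\pi\tau^st$ with $|i|,|s|\le2T_j$ is bad. These words depend only on $j$. So at most $\operatorname{poly}(j)\operatorname{bad}(\Omega)$ points with strings of length $j$ are unclean. At a clean node, induction on $s$ shows that the tableau and the pebble follow a legal run of the verifier, and that this run accepts.

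Let $\Omega_z$ be the set of nodes with string $z$, and suppose $b_z$ of them are unclean. Each $\sigma_i^{\pm1}$ maps the clean ones into $\Omega_z$. Extend the partial map that $\sigma_i$ induces on $\Omega_z$ to a permutation. This makes $\Omega_z$ a structure for $\mathcal R_z$ with at most $\operatorname{poly}(j)b_z$ bad points. If $z$ is not true, Lemma 15 gives $|\Omega_z|\le\operatorname{poly}(j)b_z$. Call a node *sound* if it is clean and its string is true. Summing over $z$,

$$\#\{\text{unsound nodes with strings of length }j\}\le\operatorname{poly}(j)\operatorname{bad}(\Omega).\tag{12}$$

*Counting rules.* Fix an integer $C\ge\sum_{j\ge0}2^{-j}(T_j^2+j)$. A *leaf* is a node with empty string. Some points other than nodes are marked as *coins*. Each node and coin is marked *spent* or *unspent*. Using new generators and marks, we require the following.

- A node with a nonempty string has two *children*. These are nodes carrying that string with its last digit removed.
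- A coin has a nonempty string and two *sources*. These are spent nodes or coins carrying that string preceded by one digit.
- A point carries exactly $d\ge1$ distinguished marks only if it is an unspent node or coin whose string is the single digit $d$.
- If $t$ is a leaf, then $\nu t,\dots,\nu^{C-1}t$ are not leaves, where $\nu$ is a new generator.

The two children of $t$ are its images under two generators, and they must have side labels 0 and 1 respectively. So children of points that are not bad are all distinct. The same device is used for sources. To compare two strings, a mark propagates along the first under $h$. At marked points a linking generator must commute with $h$ and match the letters, with the evident change at the last digit. The comparisons are therefore correct at clean points.

*The upper bound.* Give a node or coin with string $z_1\cdots z_j$, $j\ge1$, the value $\operatorname{val}=2^{1-j}z_j$. Give all other points value 0. A clean coin has the same value as its two sources together. The unclean coins have total value $O(\operatorname{bad}(\Omega))$, since $\sum_j2^{-j}\operatorname{poly}(j)$ converges. Hence

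$$\operatorname{gain}(\Omega)\le\sum_{\text{unspent}}\operatorname{val}+3\operatorname{bad}(\Omega)\le\sum_{\text{nodes}}\operatorname{val}+O(\operatorname{bad}(\Omega)).\tag{13}$$

For a node with a true string $z$ of length $j$, put

$$\psi=2^{j+1}\min\big(\beta-\langle z\rangle,\ 4^{-j}\big),$$

and put $\psi=0$ at other nodes. Leaves have $\psi=2\beta$, and always $\operatorname{val}+\psi\le2^{3-j}$. If $z'$ is $z$ without its last digit, then

$$z_j4^{-j}+\min\big(\beta-\langle z\rangle,4^{-j}\big)\le\min\big(\beta-\langle z'\rangle,4^{1-j}\big).$$

So at a sound node other than a leaf, $\operatorname{val}+\psi$ is at most the sum of $\psi$ over its two children. Sum over these nodes, cancel their $\psi$-values, and use (12) for the unsound nodes. We obtain

$$\sum_{\text{nodes}}\operatorname{val}\le2\beta\cdot\#\{\text{leaves}\}+O(\operatorname{bad}(\Omega)).$$

The points $\nu^it$, for $0\le i<C$ and leaves $t$ that are not bad, are distinct. So there are at most $|\Omega|/C+\operatorname{bad}(\Omega)$ leaves. With (13), this proves the required inequality, with a computable $D$.

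*The models.* Let $z_1\cdots z_J$ be true, and let $N$ be sufficiently divisible. For $0\le j\le J$, take a model $\Omega_j$ of $\mathcal R_{z_1\cdots z_j}$ with $N2^{-j}$ points.

On $\Omega_j\times\mathbb Z_{T_j}\times\mathbb Z_{T_j}$, let $h$ and $\tau$ shift the second and third coordinates. Origins have second coordinate 0, and initial points have third coordinate 0. Where the second coordinate is $i$, let $\sigma$ act as the $i$th generator of $\Omega_j$, and let the data bit be its $i$th mark; unused indices act trivially. Write $z_1\cdots z_j\#\cdots\#$ along $h$. Fill in the accepting runs, with the signal on whenever it is allowed. Because the pebble's moves depend only on the string, $\pi$ is injective where it is prescribed.

Pair the nodes of level $j-1$ as the children of those of level $j$. For each $j\ge1$, merge the nodes of level $j$ in pairs into coins, and repeat, dropping the first digit of the string each time. Put each coin on its own $h$-cycle, fixed by $\sigma$ and $\tau$. After $j-1$ rounds there remain $N2^{1-2j}$ unspent objects with the one-digit string $z_j$. Give each of them $z_j$ distinguished marks.

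At most $CN$ points have been used. Add blank points to reach exactly $CN$, let $\nu$ have cycles of length $C$ with one leaf in each, and extend all partial injections to permutations. This is a model with gain $2N\langle z_1\cdots z_J\rangle$. Since $\langle z_1\cdots z_J\rangle$ can approach $\beta$, the proposition follows. □

## REFERENCES

[1] K. ADIPRASITO, D. KAZHDAN, AND T. ZIEGLER, *On the Schmidt and analytic ranks for trilinear forms*, arXiv:2102.03659.

[2] M. BELLARE, O. GOLDREICH, AND M. SUDAN, *Free bits, PCPs, and nonapproximability—towards tight results*, SIAM J. Comput., 27 (1998), pp. 804–915.

[3] V. E. BENEŠ, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, New York, 1965.

[4] L. BOWEN, M. CHAPMAN, A. LUBOTZKY, AND T. VIDICK, *The Aldous–Lyons conjecture I: Subgroup tests*, arXiv:2408.00110.

[5] L. BOWEN, M. CHAPMAN, AND T. VIDICK, *The Aldous–Lyons conjecture II: Undecidability*, arXiv:2501.00173.

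[6] A. COHEN AND G. MOSHKOVITZ, *Structure vs. randomness for bilinear maps*, Discrete Anal., 2022, Paper No. 12.

[7] F. ERGÜN, S. KANNAN, S. R. KUMAR, R. RUBINFELD, AND M. VISWANATHAN, *Spot-checkers*, J. Comput. System Sci., 60 (2000), pp. 717–751.

[8] W. T. GOWERS, B. GREEN, F. MANNERS, AND T. TAO, *On a conjecture of Marton*, Ann. of Math., 201 (2025), pp. 515–549.

[9] W. T. GOWERS AND O. HATAMI, *Inverse and stability theorems for approximate representations of finite groups*, Sb. Math., 208 (2017), pp. 1784–1817.

[10] M. HOCHMAN AND T. MEYEROVITCH, *A characterization of the entropies of multidimensional shifts of finite type*, Ann. of Math., 171 (2010), pp. 2011–2038.

[11] Z. JI, A. NATARAJAN, T. VIDICK, J. WRIGHT, AND H. YUEN, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

[12] J. KÖRNER AND K. MARTON, *Images of a set via two channels and their role in multi-user communication*, IEEE Trans. Inform. Theory, 23 (1977), pp. 751–761.

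[13] A. LAMPERT, *Slice rank and analytic rank for trilinear forms*, arXiv:2404.19704.

[14] C. T. LI, *Undecidability of network coding, conditional information inequalities, and conditional independence implication*, IEEE Trans. Inform. Theory, 69 (2023), pp. 3493–3510.

[15] L. LOVÁSZ, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[16] R. MCELIECE AND E. POSNER, *Hide and seek, data storage, and entropy*, Ann. Math. Statist., 42 (1971), pp. 1706–1716.

[17] R. PEMANTLE, J. PROPP, AND D. ULLMAN, *On tensor powers of integer programs*, SIAM J. Discrete Math., 5 (1992), pp. 127–143.

[18] M. DE LA SALLE, *Orthogonalization of positive operator valued measures*, arXiv:2103.14126.

[19] A. SAMORODNITSKY, *Low-degree tests at large distances*, in Proc. 39th ACM Symposium on Theory of Computing, 2007, pp. 506–515.

[20] T. TAO AND V. VU, *Additive Combinatorics*, Cambridge University Press, Cambridge, 2006.

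[21] R. WYDAEGHE, *The uncomputability of Gaussian network capacity*, arXiv:2612.51166.
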